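# On the Limits of Unreliable Entanglement for Joint Communication and Instantaneous Detection over Identity-Depolarizing-Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Jafar gave an inner bound for joint communication and instantaneous detection over identity-depolarizing-erasure channels when each cell of the receiver's quantum memory survives independently with probability $p$. We determine how far this bound can be improved in their model, which allows cells of any finite dimension. For every input dimension and every $p$, we characterize the optimal rate at each feasible detection error to within 6 nats. An additional term accounts for asymmetric detection costs and is zero in all of their examples. The tradeoff has a threshold at $p=1/2$. Sharper results hold for fixed noise parameters when the excess detection error vanishes more slowly than the inverse dimension. In that regime, entanglement adds only $o(1)$ to the rate if $p\le 1/2$. If $1/2<p<1$, it asymptotically doubles the rate, which we determine to within $0.17+o(1)$ bits. We also find the least detection error exactly for every $p$, and the largest rate exactly for $p>1/2$. The main converse tool is a monogamy inequality for hypothesis tests on a random subset of memory cells.

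## I. Introduction

Entanglement improves both target detection [2] and classical communication [3]. Yao and Jafar [1] showed that it can improve the two together, even if a rapidly varying channel state must be detected in every slot, before the message is decoded. They called this task *joint communication and instantaneous detection* (JCID). For identity-depolarizing-erasure (IDE) channels, they found the optimal unentangled tradeoff and an inner bound based on superdense coding.

They also considered an unreliable receiver memory, in which each cell stays intact with probability $p$ and is otherwise depolarized. Their inner bound [1, Thm. 5] time-shares between unentangled signaling and superdense coding over the damaged pairs. No converse is given for this model, in which the shared state may be encoded across arbitrarily many cells of arbitrary size.

An unreliable memory creates a new conflict between the two tasks. The decoder benefits from entanglement that is spread over many cells, because it can then correct losses. The detector sees one cell and needs entanglement that is stored there. We show that for $p>1/2$ it is nearly optimal to split each input into an unprotected entangled pilot and a protected data system. For $p\le1/2$, no encoding across cells does much better than the better of two unprotected schemes.

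Several earlier works study imperfect assistance without a detection task. Zhuang, Zhu and Shor [4] fix the noisy shared state. Pereg, Deppe and Boche [5] let the assistance be present or absent for a whole block. Protecting the receiver's share with a quantum code appears in Lai and Brun [6]. Sun and Jafar [7] study exact quantum storage with erasure-prone assistance and show that the assistance is useless if at most half of it survives, in line with the erasure threshold of [8]. The corresponding statement is false for classical communication over depolarizing channels, where the gain can be of order $pd$ in dimension $d$. A quantitative form of monogamy is therefore needed.

The closest result of that kind is due to Ahmed and Smith [9]. They bound by $k/n$ the average probability of extracting an EPR pair from a random set of $k\le n/2$ out of $n$ systems. Our converse needs more, namely that strong entanglement on some surviving sets forces a nearly mixed input on others. Theorem 1 proves this as a tradeoff between two arbitrary hypothesis tests. Its proof combines the disjointness operator from Friedgut's spectral proof of the biased Erdős–Ko–Rado theorem [10] with an overlap estimate related to operator weak monotonicity [11]. Frenkel's integral formula [12], [13] converts it into a rate bound.

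The main result is Theorem 3, which gives the whole tradeoff within a gap independent of $d$ and $p$. Theorem 4 sharpens it for small detection error, and Theorem 5 treats the two ends of the tradeoff.

*Notation:* Logarithms are natural, and rates are in nats unless stated otherwise. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, $\ln^+x=(\ln x)^+$ and $B_F=(B_i)_{i\in F}$. The positive part of a Hermitian operator $X$ is $X_+$. The symbols $\mathsf H,\mathsf I,\mathsf D,h$ denote entropy, mutual information, relative entropy and binary entropy. $\Phi_n$ is the projector onto the standard maximally entangled state of Schmidt rank $n$.

## II. JCID with Unreliable Entanglement

We use the model of [1, Secs. II and III], writing $p$ for its parameter $\widetilde\alpha$. The parties share noiseless common randomness $Z$ and an arbitrary quantum state, which may depend on $Z$. The receiver's share consists of cells $B_1,\dots,B_T$ of any finite dimension $b$. Each cell is independently left intact with probability $p$ and otherwise replaced by $I_b/b$. Neither party is told the set $F$ of intact cells.

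An independent uniform message $W\in[M]$ is encoded into $d$-dimensional inputs $A_1,\dots,A_T$, where $d\ge2$. Input $A_t$ passes through $\mathcal N^{(S_t)}$ and becomes $Y_t$. The states $S_t\in\{1,2\}$ are i.i.d. with law $(\theta_1,\theta_2)$ and are unknown to the transmitter. An instrument on $Y_tB_tZ$ produces an estimate $\hat S_t$. The message is decoded from everything that remains after $T$ slots. Our schemes encode slot by slot, as [1] requires, while our converses also allow joint encoding.

### A. Performance metrics

Fix $\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$. The detection error in slot $t$ is
$$P^t_{\mathsf d}=\pi_1\Pr(\hat S_t=2\mid S_t=1)+\pi_2\Pr(\hat S_t=1\mid S_t=2).$$
A pair $(R,P_{\mathsf e})$ is achievable if rates arbitrarily close to $R$ are attained with arbitrarily small maximal decoding error $P_{\mathsf c}$ and with $\max_tP_{\mathsf d}^t\le P_{\mathsf e}$. In the closure of the achievable set, let $R^*(P_{\mathsf e})$ be the largest rate at error $P_{\mathsf e}$. Let $R_{\max}$ be the largest rate overall and $P_{\mathsf e,\min}$ the least error.

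### B. IDE channels

An IDE channel acts as
$$\mathcal N^{(s)}(\rho)=(\alpha_s\rho+\beta_sI_d/d)\oplus\gamma_s,\qquad \alpha_s+\beta_s+\gamma_s=1,$$
where the coefficients are nonnegative and the last coordinate signals an erasure. The average channel $\mathcal N=\sum_s\theta_s\mathcal N^{(s)}$ has parameters $\bar\alpha,\bar\beta,\bar\gamma$. We assume $\bar\alpha>0$, since otherwise no communication is possible.

### C. Useful definitions

For a state $\rho_{AU}$ with $\dim A=d$ and a test $0\le\Gamma\le I$, define
$$\epsilon(\Gamma)=1-\operatorname{Tr}\Gamma\rho_{AU},\qquad q(\Gamma)=\operatorname{Tr}\Gamma(I_d/d\otimes\rho_U),$$
$$E_U(y)=\operatorname{Tr}(\rho_{AU}-y\,I_d/d\otimes\rho_U)_+=\max_\Gamma\{1-\epsilon(\Gamma)-yq(\Gamma)\}.\tag{1}$$
The function $E_U$ is convex and nonincreasing, and processing $U$ cannot increase it. It vanishes for $y\ge d^2$, because $\rho_{AU}\le d\,I_d\otimes\rho_U$.

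Suppose the detector uses $\Gamma$ to declare $\hat S_t=1$ on unerased outputs. Expanding the error gives
$$P^t_{\mathsf d}\ge P_0+\mu\,\epsilon(\Gamma)+\nu\,q(\Gamma),\tag{2}$$
with equality if erasures are decided optimally, where
$$\mu=\pi_1\alpha_1-\pi_2\alpha_2,\quad \nu=\pi_2\beta_2-\pi_1\beta_1,\quad P_0=\pi_2\alpha_2+\pi_1\beta_1+\min_s\pi_s\gamma_s .$$
If $\mu\nu\le0$, then $\Gamma=0$ or $\Gamma=I$ is optimal and there is no tradeoff. Otherwise we label the states so that $\mu,\nu>0$, and set
$$\delta=\frac{P_{\mathsf e}-P_0}{\nu},\qquad \delta'=\min\Big\{1,\frac{\delta}{1-p}\Big\},\qquad \xi=\max\Big\{1,\frac\nu\mu\Big\},$$
with $\delta'=1$ if $p=1$. We call $\delta$ the *excess error*. Only $\delta\le1$ matters, since $\Gamma=I$ attains $\delta=1$ without disturbing the output. If $\pi_1=\pi_2$ and $\gamma_1=\gamma_2$, as in the examples of [1], then $\xi=1$.

Rates will be expressed through
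$$\Lambda(y_0,y_1)=\ln^+\frac{\bar\beta+\bar\alpha y_1}{\bar\beta+\bar\alpha y_0},\qquad g(y)=\frac{\bar\alpha y}{\bar\beta+\bar\alpha y}.$$
The function $g$ is nondecreasing and at most 1, and $\Lambda(y_0,y_1)=\int_{y_0}^{y_1}g(y)\,\mathrm dy/y$ for $y_0\le y_1$. In particular, multiplying or dividing an argument by $c\ge1$ changes $\Lambda$ by at most $\ln c$.

Finally, consider the $N$-ary classical channel that outputs its input with probability $\bar\alpha$, a uniform symbol with probability $\bar\beta q$, and an erasure otherwise. Its capacity is
$$\mathsf C(N,q)=\Big(\bar\alpha+\frac{\bar\beta q}N\Big)\Lambda\Big(\frac1q,\frac Nq\Big)-\frac{N-1}N\,\bar\beta q\ln\Big(1+\frac{\bar\alpha}{\bar\beta q}\Big)\ \ge\ \bar\alpha\Big[\Lambda\Big(\frac1q,\frac Nq\Big)-1\Big].\tag{3}$$
The largest rates in [1] without entanglement and with perfect entanglement are $C_u=\mathsf C(d,1)$ and $C_e=\mathsf C(d^2,1)$, respectively.

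### D. Results

We begin with the converse tool. Consider any state on $AZB_1\cdots B_m$ with $Z$ classical. Let $F\subseteq[m]$ be independent of this state and contain each index independently with probability at most $p$. We call $U=(Z,F,B_F)$ a *$p$-memory*.

**Theorem 1 (Monogamy of tests).** *For every state on $AUU'$ and every $y>0$,*
$$E_U(d^2/y)+E_{U'}(y)\le1.\tag{4}$$
*If $U$ is a $p$-memory with $0<p\le1/2$, and $\lambda=p/(1-p)$, then*
$$E_U\Big(\frac{d^2/y+(1-\lambda)d}{\lambda}\Big)\le\lambda\big(1-E_U(y)\big),\tag{5}$$
$$E_U(y)\le p+d/y.\tag{6}$$

Inequality (6) is the analogue for tests of the bound in [9]. Inequality (5) is what identifies the optimal rate.

**Theorem 2 (Inner bound).** *Let $\mu,\nu>0$, and let $j,n$ be positive integers. The following points lie in the closure of the achievable set.*

| Scheme | Conditions | Excess error | Rate |
|---|---|---|---|
| Unentangled | $n\le d$ | $n/d$ | $\mathsf C(n,\frac nd)$ |
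| Heralded | $n\le d$ | $n/d$ | $p\,\mathsf C(n^2,\frac nd)$ |
| Pilot | $jn\le d$, $p>\frac12$ | $p\frac n{jd}+(1-p)\frac{jn}d$ | $p\,\mathsf C(n^2,\frac n{jd})+(1-p)\,\mathsf C(n^2,\frac{jn}d)$ |

The first row is contained in [1]. The next theorem shows that these three schemes suffice up to a constant.

**Theorem 3 (The tradeoff within a constant).** *Let $\mu,\nu>0$, $p\in[0,1]$, $P_{\mathsf e}\ge P_{\mathsf e,\min}$ and $\delta\le1$. Define*
$$r_u=\Lambda(1/\delta,\,d),\qquad r_e=\Lambda(1/\delta,\,d^2\delta'),\qquad r=\begin{cases}\max\{r_u,\ p\,r_e\},&p\le1/2,\\ r_e,&p>1/2.\end{cases}$$
*Then*
$$\bar\alpha\,(r-6)\ \le\ R^*(P_{\mathsf e})\ \le\ \bar\alpha\,(r+6+2\ln\xi).$$

For the sharper results, let $c_p=\min_{j\ge1}\{p/j+(1-p)j\}$, where $j$ ranges over the integers.

**Theorem 4 (Small detection error).** *Fix $p<1$ and all channel parameters other than $d$, with $\mu,\nu>0$. Let $\delta\to0$ and $d\delta\to\infty$.*

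1. *If $p\le1/2$, then $R^*=\bar\alpha\ln(d\delta)+o(1)$, and this is attained without entanglement.*
2. *If $1/2<p<1$, then*
$$2\bar\alpha\ln\frac{d\delta}{c_p}-o(1)\ \le\ R^*\ \le\ 2\bar\alpha\ln\frac{d\delta}{2\sqrt{p(1-p)}}+o(1).$$

*The two main terms in part 2 differ by at most $\bar\alpha\ln(9/8)$, which is below $0.17$ bits. They coincide if $p/(1-p)$ is the square of an integer, as for $p=0.8$ and $p=0.9$.*

**Theorem 5 (The two ends of the tradeoff).**

1. *If $p>1/2$, then $R_{\max}=C_e$.*
2. *If $0<p\le1/2$, then as $d\to\infty$,*
$$\max\{C_u,pC_e\}\le R_{\max}\le\big(1+O(1/\ln d)\big)\max\{C_u,pC_e\}.$$
*The implied constant depends only on $p$, so the channel may vary with $d$.*
3. *Let $\mu,\nu>0$ and $\tau=\nu/(\mu d)$. For a distribution $\mathbf x$ on $[d]$, let $\zeta(\mathbf x)$ be the positive root of $\sum_ix_i/(\zeta+\tau x_i)=1$, or $0$ if there is none. For every $p$,*
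$$P_{\mathsf e,\min}=P_0+\mu-\mu\max_{\mathbf x}\Big\{p\,\zeta(\mathbf x)+(1-p)\sum_i(x_i-\tau)^+\Big\}.\tag{7}$$
*Some maximizer takes at most two distinct values. If $p<1$ and all parameters other than $d$ are fixed, then $P_{\mathsf e,\min}-P_0=(c_p+o(1))\,\nu/d$.*

The proofs are in Appendices A–E. Three observations help to interpret the results.

**O1:** Since $g$ is nondecreasing, $r_e\ge2r_u$. Thus $r=r_e/2$ at $p=1/2$, and $r$ doubles as $p$ crosses $1/2$.

**O2:** The inner bound of [1, Thm. 5] can miss half of the optimal rate. Its superdense mode has a maximally mixed input, so it has excess error at least $(1-p)/\xi$. It can therefore occupy only an $O(\delta)$ fraction of the slots. In the regime of Theorem 4 with $\delta\ln d\to0$, that inner bound gives only the unentangled rate $\bar\alpha\ln(d\delta)+o(1)$. For $1/2<p<1$, the optimum is $2\bar\alpha\ln(d\delta)+O(1)$.

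**O3:** The communication gain of perfect entanglement is fully retained for every $p>1/2$. Its detection gain, a factor $d$ in the least excess error, collapses for every fixed $p<1$. As $d\to\infty$, the best possible factor tends to $1/c_p$, which exceeds 1 exactly when $p>2/3$.

**Example 1.** Take [1, Example 3], with $d=16$, $\alpha_1=\beta_2=1$, $\pi_1=1/2$ and $\theta_1=0.05$. The constant in Theorem 3 is too large to be informative at this dimension, but Theorem 5 gives the values below. Rates are in bits. The last column uses $\mathbf x$ uniform on 1, 2 and 4 points, respectively.

| $p$ | Largest rate in [1] | $R_{\max}$ | Least error in [1] | $P_{\mathsf e,\min}$ |
|---|---|---|---|---|
| 0.5 | 0.048 | $\ge0.066$ | 0.0313 | $\le0.0313$ |
| 0.8 | 0.096 | $0.133$ | 0.0313 | $\le0.0250$ |
| 0.95 | 0.124 | $0.133$ | 0.0269 | $\le0.0137$ |

## III. Conclusion

For IDE channels with an unreliable memory, three simple schemes come within a gap of the optimal JCID tradeoff that depends on neither the dimension nor the reliability. The exact region at finite $d$ remains open, as does the constant in Theorem 4 for general $p>1/2$. The heralded and pilot schemes use cells whose dimension grows with the blocklength. The model permits this, and the tradeoff under a bound on cell size is a natural next question.

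## Appendix A: Proof of Theorem 1

### A. An overlap estimate

Let $\psi$ purify a state on $AUU'$, and let $\Gamma$ and $\Gamma'$ be tests on $AU$ and $AU'$. We claim that
$$|\langle\Gamma\psi,\Gamma'\psi\rangle|\le d\sqrt{q(\Gamma)\,q(\Gamma')}.\tag{8}$$
In a basis of $A$, write $\psi=\sum_i|i\rangle\otimes\psi_i$ and $\Gamma=\sum_{i,k}|i\rangle\langle k|\otimes\Gamma_{ik}$, and expand $\Gamma'$ likewise. The blocks of $\Gamma$ commute with those of $\Gamma'$, so
$$\langle\Gamma\psi,\Gamma'\psi\rangle=\sum_{i,k,l}\langle\psi_i,\Gamma_{ik}\Gamma'_{kl}\psi_l\rangle=\sum_{i,k,l}\langle\Gamma'_{lk}\psi_i,\Gamma_{ik}\psi_l\rangle .$$
Now $\sum_{i,k,l}\|\Gamma_{ik}\psi_l\|^2=\operatorname{Tr}\Gamma^2(I_d\otimes\rho_U)\le d\,q(\Gamma)$, and similarly for $\Gamma'$. Cauchy–Schwarz gives (8).

### B. Proof of (4)

Abbreviate $P=1-\epsilon(\Gamma)$, $q=q(\Gamma)$, $\epsilon'=\epsilon(\Gamma')$ and $q'=q(\Gamma')$. We have $\|\Gamma\psi\|^2\le P$ and $\|(I-\Gamma')\psi\|^2\le\epsilon'$. Hence
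$$2P=2\langle\Gamma\psi,\ \Gamma'\psi+(I-\Gamma')\psi\rangle\le2d\sqrt{qq'}+2\sqrt{P\epsilon'}\le\frac{d^2}yq+yq'+P+\epsilon'.$$
Thus $P-(d^2/y)q\le\epsilon'+yq'$. Optimizing both tests in (1) proves (4).

### C. Proof of (5) and (6)

Raising the inclusion probabilities can only increase $E_U$, so assume they all equal $p$. Both inequalities are linear in $E_U$, which is an average over $Z$, so we may also fix $Z$. Let $\psi$ purify $AB_1\cdots B_m$.

Assign each index independently to $F$, to $F'$ or to neither, with probabilities $p$, $p$ and $1-2p$. On vector-valued functions of $F$, define
$$\langle v,v'\rangle=\mathbb E\langle v(F),v'(F)\rangle,\qquad (Kv)(F)=\mathbb E[v(F')\mid F].$$
The operator $K$ is self-adjoint and fixes the constant function $\psi$. It is a tensor power of $\left(\begin{smallmatrix}1-\lambda&\lambda\\1&0\end{smallmatrix}\right)$, whose eigenvalues are $1$ and $-\lambda$. Since $\lambda\le1$, the spectrum of $K$ lies in $[-\lambda,1]$. Therefore
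$$K^2\le\lambda+(1-\lambda)K.\tag{9}$$

Because $F$ is classical, a test on $AU$ may be taken to be a family of tests $\Gamma_F$ on $AB_F$. Take two such families, with $P,q,\epsilon',q'$ as above, and set $v(F)=\Gamma_F\psi$ and $v'(F)=\Gamma'_F\psi$. Then
$$\langle v,\psi\rangle=P,\qquad\|v\|^2\le P,\qquad\|\psi-v'\|^2\le\epsilon'.$$
The sets $F$ and $F'$ are disjoint, so (8) and Cauchy–Schwarz give
$$|\langle Kv,v'\rangle|\le d\sqrt{qq'},\qquad\langle Kv,v\rangle\le dq.$$
By (9), $\|Kv\|^2\le\lambda P+(1-\lambda)dq$. Since $P=\langle Kv,\psi\rangle=\langle Kv,v'\rangle+\langle Kv,\psi-v'\rangle$,
$$\begin{aligned}2P&\le2d\sqrt{qq'}+2\sqrt{\epsilon'\,(\lambda P+(1-\lambda)dq)}\\&\le\frac{d^2q}{\lambda y}+\lambda yq'+\lambda\epsilon'+P+\frac{(1-\lambda)dq}\lambda .\end{aligned}$$
Rearranging and optimizing both families proves (5).

The operator $K+\lambda$ is positive, and $\psi$ is a unit eigenvector with eigenvalue $1+\lambda$. Hence $(1+\lambda)P^2\le dq+\lambda P$, which gives $P^2\le pP+dq$. If $P-yq>0$, then $q<P/y$, so $P\le p+d/y$. This proves (6). ∎

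## Appendix B: Proof of Theorem 2

### A. Reduction to flagged losses

In the *flagged model*, the receiver learns in slot $t$ whether $t\in F$. It can simulate the original model by preparing $I_b/b$ in place of each lost cell.

Conversely, take a flagged protocol with cells of dimension $b_0$, and embed each cell in a subspace of $\mathbb C^b$. The receiver first tests membership in this subspace. An intact cell passes undisturbed, and a depolarized cell passes with probability $b_0/b$. All error probabilities therefore change by at most $Tb_0/b$, which tends to zero as $b\to\infty$.

The two models thus have the same closed region. We use the flagged model from now on.

### B. The three schemes

In each scheme, the detector first checks for an erasure. It then measures a projector that accepts an unaltered input with certainty and without disturbance. By (2), the excess error equals the probability $q$ of accepting a depolarized input. The decoder treats every rejected output as an erasure.

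*Unentangled.* Send one of $n$ basis states and project onto their span. Then $q=n/d$, and the decoder sees the channel of (3) with $N=n$.

*Heralded.* Use superdense coding in the same subspace, with the receiver's half of $\Phi_n$ stored in $B_t$. Use the same projector. If $t\in F$, a Bell measurement gives the channel of (3) with $N=n^2$. The other slots are discarded.

*Pilot.* Embed $\mathbb C^j\otimes\mathbb C^n$ in the input space. The first factor is the pilot. It is half of a copy of $\Phi_j$ whose other half is stored in $B_t$, and it is never modulated. The second factor is half of a copy of $\Phi_n$, and it carries one of the $n^2$ superdense coding symbols.

The receiver's halves of all $T$ copies of $\Phi_n$ are treated as one quantum secret. By [14, Thm. 5], any finite-dimensional secret can be encoded into $T$ shares so that any $\lfloor T/2\rfloor+1$ of them recover it exactly. Store share $t$ in $B_t$, next to the pilot half.

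If $t\in F$, the detector measures $\Phi_j\otimes I_n$. Otherwise it projects onto $\mathbb C^j\otimes\mathbb C^n$. Neither measurement acts on the share. A depolarized input is accepted with probability
$$q_1=\frac n{jd}\quad\text{if }t\in F,\qquad q_0=\frac{jn}d\quad\text{if }t\notin F.$$
After such an acceptance, the data factor and its partner are jointly maximally mixed.

If $|F|>T/2$, the decoder recovers the secret and makes a Bell measurement on each data pair. It then has exactly the observations it would have had with perfectly stored data halves. These come from a memoryless channel of the form (3), with $N=n^2$ and with $q\in\{q_0,q_1\}$ known to the decoder. Since $p>1/2$, the additional error $\Pr(|F|\le T/2)$ tends to zero. ∎

## Appendix C: Proof of Theorem 3

### A. Single-slot bounds

Let $V=(Z,F,B_F)$, which is independent of $W$. Let $V_t$ consist of $Z$, the flag of cell $t$, and $B_t$ if it is intact. Let $J$ be the set of slots in which $\mathcal N$ acts as the identity, and put
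$$J_t=J\cap[t-1],\qquad U_t=(W,V,J_t,A_{J_t}).$$
Each slot belongs to $J$ independently with probability $\bar\alpha$. Regarding earlier inputs as additional cells, we see that $U_t$ is a $\max\{p,\bar\alpha\}$-memory for $A_t$. Write $a=g(1)=\bar\alpha/(1-\bar\gamma)$.

**Lemma 1.** *Let $\mathcal N$ map $A$ to $Y$, and define $G(U)=\mathsf H(\mathcal N(I_d/d))-\mathsf H(Y|U)$. For every $\rho_{AU}$,*
$$0\le\frac{G(U)}{\bar\alpha}-\int_1^\infty E_U(y)\,g(y)\,\frac{\mathrm dy}y\le a.$$

*Proof.* Frenkel's formula, in the form of [13, Cor. 2.3], states that for any states $\omega$ and $\sigma$,
$$\mathsf D(\omega\|\sigma)=\int_1^\infty\Big[\frac{\operatorname{Tr}(\omega-s\sigma)_+}s+\frac{\operatorname{Tr}(\sigma-s\omega)_+}{s^2}\Big]\mathrm ds.\tag{10}$$
Take $\sigma=I_d/d\otimes\rho_U$ and $\omega=a\rho_{AU}+(1-a)\sigma$, so that $G(U)=(1-\bar\gamma)\mathsf D(\omega\|\sigma)$. Substituting $s=1-a+ay$ turns the first term into $a\int_1^\infty E_Ug\,\mathrm dy/y$.

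For the second term, $\sigma-s\omega\le(1-s(1-a))\sigma$. Its numerator is therefore at most $a$, and it vanishes when $s(1-a)\ge1$. The second term thus contributes between $0$ and $a^2$. ∎

**Lemma 2.** *For every protocol, $\mathsf I(W;Y^T|V)/\bar\alpha$ is at most each of the following:*
$$\sum_t(a+\mathcal I_t),\qquad\text{where }\ \mathcal I_t=\int_1^\infty\big(E_{U_t}(y)-E_{V_t}(y)\big)g(y)\frac{\mathrm dy}y;\tag{11}$$
$$\sum_t\mathsf H(A_t|V_t),\qquad\text{provided }p\le1/2;\tag{12}$$
$$\sum_t\big[\mathsf H(A_t|ZB_t)+\mathsf H(A_t|Z)\big].\tag{13}$$

*Proof.* The outputs $Y^{t-1}$ can be generated from $(J_t,A_{J_t})$. The chain rule and data processing give
$$\mathsf I(W;Y^T|V)\le\sum_t\big[\mathsf H(Y_t|V_t)-\mathsf H(Y_t|U_t)\big].$$
Lemma 1 now yields (11).

Similarly, $Y^T$ can be generated from $(J,A_J)$, so
$$\mathsf I(W;Y^T|V)\le\mathsf H(A_J|JV)-\mathsf H(A_J|JVW).$$
The first entropy is at most $\bar\alpha\sum_t\mathsf H(A_t|V_t)$. For $p\le1/2$, take the disjoint, identically distributed sets $F,F'$ of Appendix A. For fixed $W,Z,J,F,F'$, weak monotonicity gives $\mathsf H(A_J|B_F)+\mathsf H(A_J|B_{F'})\ge0$. Averaging shows that the second entropy is nonnegative, which proves (12).

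For (13), give the receiver every cell, replacing $V$ by $ZB^T$. The first entropy is now at most $\bar\alpha\sum_t\mathsf H(A_t|ZB_t)$. By the Araki–Lieb inequality,
$$-\mathsf H(A_J|JZB^TW)\le\mathsf H(A_J|JZW)\le\bar\alpha\sum_t\mathsf H(A_t|Z).\qquad∎$$

By Fano's inequality and data processing, $(1-P_{\mathsf c})\ln M-h(P_{\mathsf c})\le\mathsf I(W;Y^T|V)$ for $P_{\mathsf c}\le 1/2$. A uniform bound on the summands of (11), (12) or (13) therefore bounds $R/\bar\alpha$. The bounds below are continuous in $\delta$, so they extend to the closed region.

### B. Consequences of the detection constraint

Fix a slot $t$. Let $(\epsilon_1,q_1)$ be the parameters of the detector's test on $A_tZB_t$ when the cell is intact. Let $(\epsilon_0,q_0)$ be those of its test on $A_tZ$ when the cell is lost. By (2),
$$p(\mu\epsilon_1+\nu q_1)+(1-p)(\mu\epsilon_0+\nu q_0)\le\nu\delta.\tag{14}$$
Put $\eta=\min\{1,\xi\delta\}$ and $\eta'=\min\{1,\xi\delta/(1-p)\}$, with $\eta'=1$ if $p=1$. For $y\ge1$,
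$$E_{V_t}(y)\ge1-\eta y,\qquad E_{U_t}(y)\le\eta'd^2/y.\tag{15}$$
The first bound is trivial if $\eta=1$. Otherwise it follows from (1), since the averaged test has $\epsilon+q\le\xi\delta$.

The second bound is trivial if $\eta'=1$ or $y\ge d^2$. Otherwise $\epsilon_0+q_0\le\eta'$. Applying (4) with $U'$ a copy of $Z$ gives $E_{U_t}(y)\le1-E_Z(d^2/y)\le\eta'd^2/y$.

### C. Converse

*Case 1: $p>1/2$.* By (15), $E_{U_t}-E_{V_t}\le\min\{\eta y,\,1,\,\eta'd^2/y\}$. The ranges $y\le1/\eta$ and $y\ge\eta'd^2$ each contribute at most 1 to $\mathcal I_t$. Hence
$$a+\mathcal I_t\le3+\Lambda(1/\eta,\eta'd^2)\le r_e+3+2\ln\xi.$$

For $p\le1/2$, put
$$k=\max\{1,\eta d\},\qquad \Lambda_u=\Lambda(d/k,d),\qquad\Lambda_e=\Lambda(d/k,dk).$$
Then $\max\{\Lambda_u,p\Lambda_e\}\le r+2\ln\xi$, so it suffices to prove
$$R/\bar\alpha\le\max\{\Lambda_u,p\Lambda_e\}+6.\tag{16}$$
Since $\bar\beta+\bar\alpha d/k\le d/k$, we have
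$$\ln k\le\Lambda_u+\ln(1/\bar\alpha).\tag{17}$$

*Case 2: $p\le1/2<\bar\alpha$.* By (10) and (15),
$$\mathsf H(A_t|V_t)\le\ln d-\int_1^{d/k}\Big(1-\frac{ky}d\Big)\frac{\mathrm dy}y\le\ln k+1.$$
Together with (12) and (17), this proves (16).

*Case 3: $p'=\max\{p,\bar\alpha\}\le1/2$.* Set $\lambda=p'/(1-p')$ and $\kappa=2/p'$. Split $\mathcal I_t$ at the points $d/k$, $d$, $\kappa d$ and $\kappa dk$. Three of the five pieces are small:

- The range $[1,d/k]$ contributes at most $1$, by (15).
- The range $[d,\kappa d]$ contributes at most $p'\ln\kappa+1$, by (6).
- The range $[\kappa dk,\infty)$ contributes at most $2/\kappa=p'$, by (15) and $\eta'\le2k/d$.

We pair the remaining two ranges. For $u\ge0$, let $\phi(u)=E_{U_t}(\kappa de^u)$. At $y=de^{-u}$, the argument on the left of (5) is at most $\kappa de^u$. Therefore
$$E_{U_t}(de^{-u})\le1-\phi(u)/\lambda.\tag{18}$$
Taking $u=0$ and using $\phi(0)\le E_{U_t}(d)$ gives
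$$0\le\phi(u)\le\phi(0)\le p'.\tag{19}$$
Drop the nonnegative term $E_{V_t}$. By (18), the two ranges together contribute at most
$$\Lambda_u+\int_0^{\ln k}\phi(u)\Big[g(\kappa de^u)-\frac{g(de^{-u})}\lambda\Big]\mathrm du.$$
The function $\phi$ is nonincreasing and the bracket is nondecreasing. By Chebyshev's integral inequality, this expression is at most
$$\Lambda_u+\bar\phi\,\big[\Lambda(\kappa d,\kappa dk)-\Lambda_u/\lambda\big],$$
where $\bar\phi\in[0,p']$ is the mean of $\phi$ on $[0,\ln k]$. (Both ranges are empty if $k=1$.) The last expression is affine in $\bar\phi$. At $\bar\phi=0$ it equals $\Lambda_u$, and at $\bar\phi=p'$ it equals
$$p'\big[\Lambda_u+\Lambda(\kappa d,\kappa dk)\big]\le p'(\Lambda_e+\ln\kappa).$$
Since $p'\ln\kappa\le\ln2$, adding all the pieces gives
$$\mathcal I_t\le\max\{\Lambda_u,p'\Lambda_e\}+4.$$
If $p'=p$, then (16) follows from (11). If $p'=\bar\alpha$, then $\Lambda_e\le\Lambda_u+\ln k$ and (17) give
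$$p'\Lambda_e\le2\bar\alpha\Lambda_u+\bar\alpha\ln(1/\bar\alpha)\le\Lambda_u+1,$$
and (16) follows again.

### D. Achievability

Since $R^*\ge0$, we may assume $r>6$. Note that $r_u\le\ln^+(d\delta)$ and $r_e\le\ln^+(d^2\delta\delta')$.

Let $p\le1/2$. Then $\delta'\le2\delta$, so $r>6$ implies $d\delta\ge1$. Take $n=\lfloor d\delta\rfloor\ge d\delta/2$. By (3), the unentangled scheme achieves at least $\bar\alpha(r_u-\ln2-1)$, and the heralded scheme achieves at least $p\bar\alpha(r_e-\ln8-1)$.

Let $p>1/2$. Use the pilot scheme with
$$j=\big\lfloor\sqrt{\delta'/\delta}\big\rfloor,\qquad n=\lfloor jd\delta/2\rfloor.$$
Here $j\ge1$. Also $n\ge1$, because $r>6$ implies $d\sqrt{\delta\delta'}>4$. Consequently
$$\delta/4\le q_1\le\delta/2,\qquad\delta'/16\le q_0=j^2q_1\le\delta'/2.$$
Thus $jn\le d$ and $pq_1+(1-p)q_0\le\delta$. By (3), the rate divided by $\bar\alpha$ is at least
$$p\,\Lambda(1/q_1,d^2q_0)+(1-p)\,\Lambda(1/q_0,d^2q_1)-1\ \ge\ r_e-\ln64-(1-p)\ln j^2-1.$$
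Since $(1-p)j^2\le1$, we have $(1-p)\ln j^2\le1/e$. The total loss is less than 6. ∎

## Appendix D: Proof of Theorem 4

*Converse.* Suppose a test on $AU$ satisfies $\mu\epsilon+\nu q\le\nu s$, where $\xi s\le1/2$. Then $q\le s$ and $\epsilon\le\xi s$. Data processing under this test gives
$$\mathsf H(A|U)\le\ln d-(1-\epsilon)\ln\frac1q+h(\epsilon)\le\ln(ds)+\xi s\ln\frac1s+h(\xi s).\tag{20}$$
For $p\le1/2$, apply (20) to $V_t$ with $s=\delta$, and use (12).

For $1/2<p<1$, put $\delta_i=(\mu/\nu)\epsilon_i+q_i$. By (14), $p\delta_1+(1-p)\delta_0\le\delta$, so both $\delta_i$ tend to zero uniformly. By (20) and the inequality of arithmetic and geometric means, each summand of (13) is at most
$$\ln(d^2\delta_0\delta_1)+o(1)\le\ln\frac{d^2\delta^2}{4p(1-p)}+o(1).$$

*Achievability.* The exact expression in (3) gives $\mathsf C(N,q)\ge\bar\alpha\ln N-o(1)$ as $q\to0$, uniformly in $N$. For part 1, use the unentangled scheme with $n=\lfloor d\delta\rfloor$. For part 2, use the pilot scheme with $j$ attaining $c_p$ and $n=\lfloor d\delta/c_p\rfloor$.

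*The gap.* With $x=\sqrt{p/(1-p)}>1$,
$$\frac{c_p}{2\sqrt{p(1-p)}}=\min_j\frac12\Big(\frac jx+\frac xj\Big).$$
Some positive integer lies within a factor $\sqrt2$ of $x$, so this ratio is at most $\sqrt{9/8}$. It equals 1 when $x$ is an integer. ∎

## Appendix E: Proof of Theorem 5

### A. Part 1

The entanglement-assisted capacity is the maximum of the quantum mutual information over input states [3]. For an IDE channel this function is concave and unitarily invariant. Its maximum is therefore attained at $I_d/d$ and equals $C_e$. The pilot scheme with $j=1$ and $n=d$ achieves this rate.

### B. Part 2

The lower bound comes from the first two schemes with $n=d$.

For the upper bound, (15) holds with $\eta=\eta'=1$ without any detection constraint. Thus (16) holds with $k=d$, and (3) gives
$$R_{\max}\le\max\{C_u,pC_e\}+7\bar\alpha.$$
If $a\ge d^{-3/2}$, then (3) also gives $C_e\ge\bar\alpha(\frac12\ln d-1)$, which proves the claim.

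Suppose $a<d^{-3/2}$. Take $d$ large enough that $\bar\alpha\le a\le p$ and $\kappa=2/p<d$. By (19), $E_{U_t}(\kappa d)\le p$. Convexity and $E_{U_t}(d^2)=0$ then give
$$E_{U_t}(y)\le\frac p{1-\kappa/d}\Big(1-\frac y{d^2}\Big),\qquad\kappa d\le y\le d^2.$$
For the state $\Phi_d$, we have $G(U)=C_e$ and $E_U(y)=(1-y/d^2)^+$. Lemma 1 therefore gives
$$C_e\ge\bar\alpha\int_1^{d^2}\Big(1-\frac y{d^2}\Big)g(y)\frac{\mathrm dy}y.\tag{21}$$
Since $g(y)/y\le a$ for $y\ge1$, it follows from (11) and (21) that
$$R_{\max}\le\bar\alpha a\kappa d+\frac{pC_e}{1-\kappa/d}.$$
Finally, $g(y)/y\ge a/2$ on $[1,d^{3/2}]$, so (21) gives $C_e=\Omega(\bar\alpha a\,d^{3/2})$. Hence $R_{\max}\le(1+O(d^{-1/2}))\,pC_e$, with a constant depending only on $p$.

### C. Part 3

By (1) and (2), the least error for a given input state is
$$P_0+\mu-\mu\big[pE_{ZB_t}(\nu/\mu)+(1-p)E_Z(\nu/\mu)\big].$$
The bracket is an average over $Z$, so fix $Z$ and let $\mathbf x$ be the spectrum of $A_t$. Then $E_Z(\nu/\mu)=\sum_i(x_i-\tau)^+$.

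By data processing, the other term is largest for the purification $\psi=\sum_i\sqrt{x_i}\,|ii\rangle$. The operator $|\psi\rangle\langle\psi|-\tau I_d\otimes\operatorname{diag}(\mathbf x)$ is a rank-one perturbation of a negative semidefinite operator. It has at most one positive eigenvalue, which solves $\sum_ix_i/(\zeta+\tau x_i)=1$. Using an optimal $\psi$ in every slot attains the resulting bound, which proves (7).

Now average $\mathbf x$ separately over $\{i:x_i>\tau\}$ and over its complement, as in [1, Thm. 4]. This preserves $\sum_i(x_i-\tau)^+$. It cannot decrease $\zeta(\mathbf x)$, because $x/(\zeta+\tau x)$ is concave in $x$. Thus two distinct values suffice.

It remains to prove the asymptotic formula. Let $L(\mathbf x)$ be one minus the expression in braces in (7), so that $P_{\mathsf e,\min}-P_0=\mu\min_{\mathbf x}L(\mathbf x)$. For large $d$, the uniform distribution on $j$ points, with $j$ attaining $c_p$, gives $L=\tau c_p$.

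For the lower bound, take $d$ large enough that $2\tau\le1-p$. The equation for $\zeta$ implies
$$1-\zeta=\tau\sum_i\frac{x_i^2}{\zeta+\tau x_i}\ge\frac\tau{1+\tau}\sum_ix_i^2.$$
Suppose that $j$ entries of $\mathbf x$ exceed $\tau$ and that the others have total mass $m$. If $j=0$, then $L\ge1-p\ge\tau c_p$. Otherwise $\sum_ix_i^2\ge(1-2m)/j$, and
$$L\ge\frac{p\tau(1-2m)}{(1+\tau)j}+(1-p)(j\tau+m)\ge\frac{\tau c_p}{1+\tau}.$$
Since $\mu\tau=\nu/d$ and $\tau\to0$, the formula follows. ∎
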